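# Nested subspaces for tensor network tomography: a short proof of the learning-sequence bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caro, McHugh and Strelchuk proved that a tensor network state on a known graph can be learned at a cost governed by a graph parameter, the learning complexity. Their proof follows a postselected state through a sequence of approximate disentanglers and calls sample-optimal mixed-state tomography at each step.

We give a short proof in which each step learns only a subspace. One operator union bound controls the total error, and a count of polynomials shows that a suitable subspace can be found from few copies. This proves the copy bound from first principles, without any tomography theorem. For the running time we substitute an efficient tomography routine, as the original statement also requires. The prefactor in the copy complexity improves from $n^3/\epsilon^4$ to $n^2/\epsilon^2$. The same construction proves the agnostic theorem, with a smaller copy bound and no promise on the optimal fidelity.

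## 1 Introduction

A tensor network state (TNS) has small Schmidt rank across every cut that meets few edges of its graph. Learning algorithms exploit this by compressing one side of such a cut into a small register before moving to the next cut. The method was introduced for matrix product states (MPSs) in [CPF+10, LLP10].

Caro, McHugh and Strelchuk [CMS26] extended it to arbitrary known graphs, using schedules of cuts that they call *learning sequences*. We take their direct tomography theorem [CMS26, Theorem 1.6, formally Theorem 4.32] as the main theorem of that paper. It contains their bounds for tree tensor networks (TTNs), cutwidth and tree-cutwidth as special cases. We reprove it in full, together with its agnostic companion [CMS26, Theorem 1.7, formally Theorem 4.45].

### 1.1 Overview of results

Let $\mathcal S_d(G,\chi)$ be the class of $n$-qudit TNSs on $G$ with bond dimension at most $\chi$. The learning complexity $\mathrm{lc}_{d,\chi}(G)$ is defined in Section 3.2.

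**Learning tensor network states.**

**Theorem 1.1 (Direct TNS tomography (informal)).** *Given an optimal learning sequence, a state in $\mathcal S_d(G,\chi)$ can be learned to trace norm error $\epsilon$, with probability at least $1-\delta$, from*
$$O\!\left(\frac{n^2}{\epsilon^2}\left(d^{\,\mathrm{lc}_{d,\chi}(G)}+\log(n/\delta)\right)\right)$$
*copies and in time polynomial in this number.*

The bound in [CMS26] has $n^3/\epsilon^4$ in place of $n^2/\epsilon^2$. Theorem 3.6 is the formal statement, for arbitrary edge dimensions and learning sequences. Corollaries 3.7 and 3.8 give the bounds in terms of graph parameters.

**Agnostic learning.**

**Theorem 1.2 (Agnostic TNS tomography (informal)).** *Given a learning sequence of length $L$ and copies of an arbitrary state $\rho$, one can find a pure state whose fidelity with $\rho$ is at least the optimum over $\mathcal S_d(G,\chi)$ minus $\epsilon$. For success probability $1-\delta$, this takes $O(L^2\epsilon^{-2}(D^2+\log(L/\delta)))$ copies and time polynomial in that number, where $D$ bounds the dimension of the spaces on which tomography is performed.*

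The formal statement is Theorem 3.9.

### 1.2 Technical overview

The proof in [CMS26, Sections 4.1, 4.2 and 4.5] starts from sample-optimal low-rank tomography and extends it to postselected states of unknown success probability. A perturbation argument then turns each estimate into an approximate disentangler. Inductions track the projected qudits and the success probability, and a rank bound is established for the postselected state. A last tomography step, with its own error analysis, recovers what remains. Two observations replace this chain.

**Subspaces suffice.** For each set $S_i$ of the sequence we choose a subspace $W_i$ inside the tensor product of the subspaces already chosen below it. The last subspace is a line, and it is the output. By a union bound, the infidelity is at most the total weight discarded along the way. Every weight is evaluated in the *original* state, so there is no evolving state to analyse. A copy that falls outside the earlier subspaces is replaced by a flag and still counts as a sample, so no success probability has to be bounded or estimated.

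**Finding a subspace needs no tomography.** If a subspace misses weight $\eta$, then $N$ copies all pass the test for lying in it with probability $(1-\eta)^N$. We use a measurement that returns each $k$-dimensional subspace of $\mathbb C^D$ with density at most $\binom{N+kD}{N}$ times its passing probability. The binomial coefficient counts the monomials of degree at most $N$ in $kD$ variables, and the exponential decay overcomes it.

**External results.** The copy bound of [CMS26, Theorem 4.32] follows from Claim 2.2, Lemma 3.1 and Proposition 3.5 alone. We do not claim that the measurement in Lemma 3.1 is efficient. The running-time clause in [CMS26] assumes an efficient low-rank tomography routine. We use such a routine (Theorem 3.2) for that clause, to remove a logarithm, and in the agnostic setting. The graph-theoretic facts in Theorem 2.1 are the ones imported in [CMS26].

### 1.3 Related work

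**Learning tensor network states.** Learning sequences, learning complexity and the combinatorial arguments in Corollary 3.7 are due to [CMS26]. Our learner compresses subsystems in the same order as theirs; the differences lie in what each step must learn and in the analysis. In the agnostic setting, the idea of keeping a larger subspace and using the Schmidt rank of the reference state is due to Bakshi et al. [BBK+25], and was developed in [LCH25, CMS26]. Cedillo Vayson de Pradenne and Cotler [CC26] obtain proper agnostic learners for MPSs and TTNs, using the learner of [BBK+25] as a subroutine. When compressing a known vector, they add orthogonal losses in squares, as we do in Section 3.3.

**Hierarchical tensor approximation.** Choosing nested subspaces from the leaves to the root, with additive squared errors, is standard in numerical analysis. See Grasedyck [Gra10] and Nouy [Nou19]. Proposition 3.5 is an operator form of this principle.

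**Covariant measurements.** Lemma 3.1 uses a flagged version of the pretty good measurement over random projectors. For rank one, that measurement is Hayashi's [Hay98]. Scharnhorst, Spilecki and Wright [SSW25] analyse it on normalised projectors using Schur polynomials. Bounding an outcome density by a dimension factor times an exponentially small term is the strategy of Haah et al. [HHJ+17], and it parallels Occam's razor [BEHW87]. Lowe and Tan [LT26] use the same moment operator, and the same observation about its kernel, to obtain optimal tomography through random purification without the Schur transform. We bound the eigenvalues of this operator directly, which needs neither purification nor Schur–Weyl duality.

### 1.4 Discussion and outlook

The graph enters the proof only through the Schmidt ranks across the sets $S_i$. The theorems therefore hold for every class of pure states with these rank bounds. We prove no lower bounds. One factor of $n$ in Theorem 1.1 comes from dividing the error among the steps, and the other from using fresh copies at each step.

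**Question 1.3 (Reusing copies).** Can a learner with the same running time achieve the prefactor $n/\epsilon^2$?

## 2 Definitions and notation

### 2.1 Graph parameters

Let $G=([n],E)$ be a graph with maximum degree $\Delta(G)$ and treewidth $\mathrm{tw}(G)$. For $S\subseteq[n]$, let $\mathrm{cut}(S)$ be the set of edges with exactly one endpoint in $S$.

A *contraction sequence* contracts the edges of $G$ one at a time, keeping parallel edges. The *contraction complexity* $\mathrm{cc}(G)$ of Markov and Shi is the minimum, over such sequences, of the largest degree of a merged vertex. A merged vertex that represents a set $S$ has degree at least $|\mathrm{cut}(S)|$.

**Theorem 2.1 (Contraction complexity [MS08, KL23]).** *If $G$ has an edge, then $\mathrm{cc}(G)\le\Delta(G)(\mathrm{tw}(G)+1)-1$. An optimal contraction sequence can be computed, from an optimal tree decomposition of the line graph, in total time $2^{O(\mathrm{cc}(G)^2)}\mathrm{poly}(n)$.*

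This theorem is used only in Corollary 3.7.

### 2.2 Tensor network notation

Fix $d\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. We write $\mathcal H_S$ for the Hilbert space of the qudits in $S$, and $\rho_S$ for the reduced state of $\rho$ on $S$. Projectors are orthogonal, and $\mathbf 1$ is the identity. An operator on $\mathcal H_S$ acts on all $n$ qudits by tensoring with $\mathbf 1$. Eigendecompositions and known quantum operations in dimension $D$ are charged $\mathrm{poly}(D)$ time.

Given $w:E\to\mathbb N$, place a tensor at each vertex, with one physical index in $[d]$ and one index in $[w(e)]$ for each incident edge $e$. Multiplying the tensors and summing over the edge indices gives a vector in $\mathcal H_{[n]}$. The unit vectors of this form make up $\mathcal S_d(G,w)$. Since tensors can be padded with zeros, $\mathcal S_d(G,\chi)$ is the case $w\equiv\chi$.

**Claim 2.2 (Rank across a cut).** *If $\psi\in\mathcal S_d(G,w)$ and $S\subseteq[n]$, then $\psi$ has Schmidt rank at most $\prod_{e\in\mathrm{cut}(S)}w(e)$ across $S$.*

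*Proof.* Fix the indices on $\mathrm{cut}(S)$ and sum over all other edge indices. The result is a product vector across $S$, and $\psi$ is the sum of these $\prod_{e\in\mathrm{cut}(S)}w(e)$ vectors. ∎

## 3 Tensor network state tomography

### 3.1 Auxiliary lemmas on learning a subspace

Let $\sigma\succeq0$ be an operator on $\mathbb C^D$ with $\operatorname{tr}\sigma\le1$. Its *flagged state* is the density operator
$$\sigma^\flat=\sigma\oplus(1-\operatorname{tr}\sigma)\qquad\text{on }\mathbb C^D\oplus\mathbb C .$$
Throughout this subsection, $\sigma$ is unknown and has rank at most $k$, where $1\le k\le D$ is known. We fix a rank-$k$ projector $\Pi_*$ whose range contains the support of $\sigma$.

**Lemma 3.1 (Learning a subspace).** *Let $\eta,\beta\in(0,1)$. There is a measurement on*
$$N=\left\lceil\frac2\eta\left(kD\ln\frac2\eta+\ln\frac1\beta\right)\right\rceil$$
*copies of $\sigma^\flat$ that returns a rank-$k$ projector $\Pi$ on $\mathbb C^D$ such that $\operatorname{tr}[(\mathbf 1-\Pi)\sigma]\le\eta$ with probability at least $1-\beta$.*

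*Proof.* For a $D\times D$ matrix $X$, put $R(X)=(X\oplus1)^{\otimes N}$, so that $R(XY)=R(X)R(Y)$. Let
$$M=\int R(\Pi)\,d\Pi ,$$
where $d\Pi$ is the unitarily invariant probability measure on rank-$k$ projectors. By invariance, $M$ commutes with $R(U)$ for every unitary $U$. It therefore commutes with every $R(X)$: the holomorphic map $Y\mapsto[M,R(e^Y)]$ vanishes on skew-Hermitian matrices, hence everywhere, and the matrices $e^Y$ are dense.

*The measurement.* Let $M^+$ be the pseudoinverse of $M$. The positive operators $M^+R(\Pi)\,d\Pi$, together with the projector onto $\ker M$, form a POVM. The last outcome never occurs. Indeed, by positivity and continuity every $R(\Pi)$ annihilates $\ker M$, while $(\sigma^\flat)^{\otimes N}\preceq R(\Pi_*)$.

*The eigenvalues of $M$.* We claim that
$$\|M^+\|\le K:=\binom{N+kD}{N}. \tag{3.1}$$
Let $u$ be an eigenvector of $M$ with eigenvalue $\lambda>0$. Since $Mu\ne0$, there is a rank-$k$ projector $\Pi_0$ with $v:=R(\Pi_0)u\ne0$. Let $Z$ be the span of the vectors $R(X)v$ over all matrices $X$. Then $Z$ is invariant under every $R(X)$, and $M$ acts on $Z$ as the scalar $\lambda$.

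The vector $R(X)v=R(X\Pi_0)u$ is a polynomial of degree at most $N$ in $X\Pi_0$, which ranges over a space of dimension $kD$. This polynomial has at most $K$ vector coefficients, and $Z$ lies in their span. Hence $\dim Z\le K$.

If $\Pi=U\Pi_0U^\dagger$, then $R(\Pi)$ fixes the nonzero vector $R(U)v\in Z$. So every $R(\Pi)$ restricts to a nonzero projector on $Z$, and
$$\lambda\dim Z=\int\operatorname{tr}\big[R(\Pi)|_Z\big]\,d\Pi\ge1 .$$
Thus $\lambda\ge1/K$, which proves (3.1).

*The failure probability.* By (3.1) and commutativity, $M^+R(\Pi)\preceq K\,R(\Pi)$. The outcome $\Pi$ therefore has density at most
$$K\operatorname{tr}\big[R(\Pi)(\sigma^\flat)^{\otimes N}\big]=K\big(1-\operatorname{tr}[(\mathbf 1-\Pi)\sigma]\big)^N ,$$
so the measurement fails with probability at most $K(1-\eta)^N$. Put $t=\eta/2$. The binomial theorem gives $Kt^{kD}(1-t)^N\le1$, and $1-\eta\le(1-t)^2$. Hence
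$$K(1-\eta)^N\le t^{-kD}e^{-tN}\le\beta .\qquad∎$$

For the running time, we replace this measurement by the following routine. Here $\mathrm{Fid}(\tau,\hat\tau)=\|\sqrt\tau\sqrt{\hat\tau}\|_1^2$.

**Theorem 3.2 (Efficient tomography [PSTW25, Theorem 1.3]).** *Given $O((k D+\log(1/\beta))/\alpha)$ copies of a state $\tau$ on $\mathbb C^D$ of rank at most $k$, one can output a state $\hat\tau$ such that $\mathrm{Fid}(\tau,\hat\tau)\ge1-\alpha$ with probability at least $1-\beta$. The running time is polynomial in the number of copies.*

**Corollary 3.3 (Learning a subspace efficiently).** *Let $\gamma,\beta\in(0,1)$. From $O((kD+\log(1/\beta))/\gamma^2)$ copies of $\sigma^\flat$, and in time polynomial in this number, one can compute $\hat\sigma\succeq0$ with $\operatorname{tr}\hat\sigma\le1$ such that, with probability at least $1-\beta$,*
$$\left|\sqrt{\operatorname{tr}[B\sigma]}-\sqrt{\operatorname{tr}[B\hat\sigma]}\right|\le\gamma\quad\text{for every projector }B\text{ on }\mathbb C^D. \tag{3.2}$$
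*In that event, the projector $\Pi$ onto $k$ leading eigenvectors of $\hat\sigma$ satisfies $\operatorname{tr}[(\mathbf 1-\Pi)\sigma]\le4\gamma^2$.*

*Proof.* The state $\sigma^\flat$ has rank at most $k+1$. Apply Theorem 3.2 to it with $\alpha=\gamma^2/2$, and let $\hat\sigma$ be the upper left $D\times D$ block of the estimate. By Uhlmann's theorem, $\sigma^\flat$ and its estimate have purifications at distance at most $\sqrt{2\alpha}=\gamma$. The square roots in (3.2) are the norms of these purifications after applying $B\oplus0$, so (3.2) is the triangle inequality.

For the last claim, the choice of $\Pi$ and (3.2) give $\operatorname{tr}[(\mathbf 1-\Pi)\hat\sigma]\le\operatorname{tr}[(\mathbf 1-\Pi_*)\hat\sigma]\le\gamma^2$. Now apply (3.2) with $B=\mathbf 1-\Pi$. ∎

### 3.2 Direct TNS tomography via nested subspaces

#### 3.2.1 Learning sequences

**Definition 3.4 (Learning sequence [CMS26]).** A learning sequence $\mathcal L=(S_i,I_i,F_i)_{i=1}^L$ consists of:

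1. a tree on $[L]$ with root $L$, in which $I_i\subseteq[i-1]$ is the set of children of $i$;
2. pairwise disjoint, possibly empty, sets $F_i\subseteq[n]$;
3. nonempty sets $S_i=F_i\sqcup\bigsqcup_{j\in I_i}S_j$, with $S_L=[n]$.

Its parameters on $(G,w)$ are
$$r_i=\prod_{e\in\mathrm{cut}(S_i)}w(e),\qquad q_i=\lceil\log_d r_i\rceil,\qquad a_i=|F_i|+\sum_{j\in I_i}q_j ,$$
and $\mathrm{lc}_{d,w}(\mathcal L)=\max_i(a_i+q_i)$. The minimum of this quantity over $\mathcal L$, for $w\equiv\chi$, is $\mathrm{lc}_{d,\chi}(G)$.

Note that $r_L=1$. We state our bounds in terms of the unrounded quantity
$$m:=\max_i\ r_i\,d^{|F_i|}\prod_{j\in I_i}r_j\ \le\ \max_i r_id^{a_i}\ \le\ d^{\,\mathrm{lc}_{d,w}(\mathcal L)} . \tag{3.3}$$

#### 3.2.2 The learner

> **Algorithm 1 (NestedSubspaces).**
>
> **Input:** a learning sequence, copies of a state $\rho$, and positive integers $b_1,\dots,b_L$ with $b_L=1$.
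>
> For $i=1,\dots,L$:
>
> 1. Let $A_i=\mathcal H_{F_i}\otimes\bigotimes_{j\in I_i}W_j\subseteq\mathcal H_{S_i}$. Let $D_i$ be its dimension and $Q_i$ its projector.
> 2. Let $\sigma_i=Q_i\rho_{S_i}Q_i$, regarded as an operator on $A_i$.
> 3. Using fresh copies of $\sigma_i^\flat$, choose a subspace $W_i\subseteq A_i$ of dimension $k_i=\min\{b_i,D_i\}$. Let $P_i$ be its projector.
>
> **Output:** a unit vector $\hat\psi$ spanning $W_L$.

One copy of $\rho$ yields one copy of $\sigma_i^\flat$. We measure $\{Q_i,\mathbf 1-Q_i\}$, keep the qudits in $S_i$ on the first outcome, and prepare the flag vector $0\oplus1$ on the second. The rule used in step 3 is specified in each theorem below. The *loss* at step $i$ is
$$\ell_i=\operatorname{tr}[(\mathbf 1-P_i)\sigma_i]=\operatorname{tr}[(Q_i-P_i)\rho].$$

**Proposition 3.5 (Correctness).** *For every $\rho$ and every choice of the subspaces,*
$$1-\langle\hat\psi|\rho|\hat\psi\rangle\le\sum_{i=1}^L\ell_i .$$

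*Proof.* The projectors $P_j$ with $j\in I_i$ act on disjoint sets of qudits, and their product is $Q_i$. The union bound for commuting projectors gives $\mathbf 1-Q_i\preceq\sum_{j\in I_i}(\mathbf 1-P_j)$, that is,
$$\mathbf 1-P_i\preceq(Q_i-P_i)+\sum_{j\in I_i}(\mathbf 1-P_j).$$
Sum over $i$. Every $j<L$ has exactly one parent, so the terms $\mathbf 1-P_j$ with $j<L$ cancel. This leaves $\mathbf 1-P_L\preceq\sum_i(Q_i-P_i)$. Take the trace against $\rho$ and use $P_L=|\hat\psi\rangle\langle\hat\psi|$. ∎

**Theorem 3.6 (Tomography from a learning sequence).** *Let $\mathcal L$ be a learning sequence of length $L$, and let $\psi\in\mathcal S_d(G,w)$ be unknown. One can output a pure state $\hat\psi$ such that $\big\||\psi\rangle\langle\psi|-|\hat\psi\rangle\langle\hat\psi|\big\|_1\le\epsilon$ with probability at least $1-\delta$, at either of the following costs.*

*(a) Using Lemma 3.1, the number of copies is at most*
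$$L\left\lceil\frac{8L}{\epsilon^2}\left(m\ln\frac{8L}{\epsilon^2}+\ln\frac L\delta\right)\right\rceil .$$

*(b) Using Corollary 3.3, the number of copies is*
$$O\!\left(\frac{L^2}{\epsilon^2}\big(m+\log(L/\delta)\big)\right),$$
*and the quantum and classical running time is polynomial in $L$, $\max_iD_i$, $1/\epsilon$ and $\log(1/\delta)$, where $D_i\le d^{a_i}$.*

By (3.3) and $\ln x\le x$, each of the two copy bounds is
$$O\!\left(\frac{L^3}{\epsilon^4}\Big(\max_ir_id^{a_i}+\log(L/\delta)\Big)\right),$$
which is the bound of [CMS26, Theorem 4.32]. The statement for $\mathcal S_d(G,\chi)$ is the case $w\equiv\chi$.

*Proof.* Run Algorithm 1 on $\rho=|\psi\rangle\langle\psi|$ with $b_i=r_i$, so that $k_iD_i\le m$. Put $\eta=\epsilon^2/(4L)$ and $\beta=\delta/L$. In step 3, use Lemma 3.1 for (a), or Corollary 3.3 with $4\gamma^2=\eta$ for (b).

Whatever subspaces were chosen earlier, $\sigma_i$ is a compression of $\rho_{S_i}$. By Claim 2.2, its rank is at most $\min\{r_i,D_i\}=k_i$. Hence $\ell_i\le\eta$ except with probability $\beta$. With probability at least $1-\delta$ this holds for all $i$, and then Proposition 3.5 gives
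$$\big\||\psi\rangle\langle\psi|-|\hat\psi\rangle\langle\hat\psi|\big\|_1=2\sqrt{1-|\langle\hat\psi|\psi\rangle|^2}\le2\sqrt{L\eta}=\epsilon .$$
Adding the costs of the $L$ steps gives the copy bounds.

*Running time.* Store an orthonormal basis of $W_j$ as a $D_j\times k_j$ isometry $V_j$, written in the product basis of $A_j$. These matrices describe $\hat\psi$ as a tree of isometries, and hence as a circuit.

To prepare $\sigma_i^\flat$ in these coordinates, visit the proper descendants $j$ of $i$ in increasing order. At $j$, the qudits in $F_j$ and the registers left by the children of $j$ form a system of dimension $D_j$. Measure $\{V_jV_j^\dagger,\mathbf 1-V_jV_j^\dagger\}$ on it. On the first outcome apply $V_j^\dagger$, which leaves a register of dimension $k_j$. On the second outcome stop and prepare the flag. The composition of the maps $V_j^\dagger$ is the adjoint of the embedding $\mathbb C^{D_i}\cong A_i\subseteq\mathcal H_{S_i}$, so discarding the qudits outside $S_i$ leaves exactly $\sigma_i^\flat$.

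Each copy thus needs at most $L$ known operations in dimension at most $\max_jD_j$. The remaining work is $L$ calls to Corollary 3.3 and $L$ eigendecompositions. ∎

#### 3.2.3 Bounds in terms of graph parameters

The next corollary completes the proofs of Theorem 1.1 and of [CMS26, Theorem 1.6].

**Corollary 3.7 (Learning complexity).** *Given an optimal learning sequence, a state in $\mathcal S_d(G,\chi)$ can be learned from $O(n^2\epsilon^{-2}(d^{\,\mathrm{lc}_{d,\chi}(G)}+\log(n/\delta)))$ copies, in time polynomial in this number. Moreover,*
$$\mathrm{lc}_{d,\chi}(G)\le\min\{n,3q\},\qquad q=\max\{1,\lceil\mathrm{cc}(G)\log_d\chi\rceil\},$$
*and a sequence meeting this bound can be found in time $2^{O(\mathrm{cc}(G)^2)}\mathrm{poly}(n)$. If $G$ is connected and $n\ge2$, then*
$$\mathrm{lc}_{d,\chi}(G)=O\big(\Delta(G)\,\mathrm{tw}(G)\max\{1,\lceil\log_d\chi\rceil\}\big).$$

*Proof.* A step with $F_i=\emptyset$ and a single child $j$ has $S_i=S_j$. It can be replaced by $j$ without changing the parameters of any other step, so assume there is no such step. At most $n$ steps have $F_i\ne\emptyset$, and these include all leaves. Hence at most $n-1$ steps have two or more children, and $L\le2n-1$. Now apply Theorem 3.6(b) and (3.3).

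The sequence with the single step $F_1=[n]$ has learning complexity $n$. For $n\ge2$, take an optimal contraction sequence, and afterwards merge the connected components two at a time. Make each merger a step whose set $S_i$ is the merged set. Each of its two parts is either an original vertex, which goes into $F_i$, or an earlier step, which goes into $I_i$. Since $|\mathrm{cut}(S_i)|\le\mathrm{cc}(G)$, we have $q_i\le q$ and $a_i\le2q$. The remaining claims follow from Theorem 2.1. ∎

**Corollary 3.8 (Trees of bags).** *Let $[n]$ be partitioned into nonempty bags of size at most $s$, indexed by a tree $\mathcal T$ of maximum degree $\Delta$. Suppose that each edge of $\mathcal T$ induces a cut of $G$ with at most $c$ edges. Then a state in $\mathcal S_d(G,\chi)$ can be learned from $O(n^2\epsilon^{-2}(d^s\chi^{c\Delta}+\log(n/\delta)))$ copies, in time polynomial in this number.*

*Proof.* Root $\mathcal T$, number children before parents, and let the $F_i$ be the bags. Then $L\le n$. In (3.3), each edge of $\mathcal T$ at $i$ contributes a factor of at most $\chi^c$, so $m\le d^s\chi^{c\Delta}$. ∎

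Three choices recover [CMS26, Theorems 1.4 and 1.5] without rerouting the network:

- For a TTN, take $\mathcal T=G$ and $s=c=1$.
- For a vertex ordering of cutwidth $c$, take the corresponding path, with $s=1$ and $\Delta\le2$.
- In a tree-cut decomposition of width $k$, all bags and induced cuts have size at most $k$. Contracting empty bags into neighbours creates no new cuts, so take $s=c=k$.

### 3.3 Agnostic TNS tomography

For arbitrary $\rho$, the operators $\sigma_i$ may have full rank. We keep more dimensions and apply Claim 2.2 to the reference state.

**Theorem 3.9 (Agnostic tomography).** *Let $\mathcal L$ be a learning sequence of length $L$, and put*
$$D=\max_i\ d^{|F_i|}\prod_{j\in I_i}\left\lceil16Lr_j/\epsilon^2\right\rceil .$$
*From $O(L^2\epsilon^{-2}(D^2+\log(L/\delta)))$ copies of an arbitrary state $\rho$, and in time polynomial in this number, one can output a pure state $\hat\psi$ such that, with probability at least $1-\delta$,*
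$$\langle\hat\psi|\rho|\hat\psi\rangle\ge\sup_{\phi\in\mathcal S_d(G,w)}\langle\phi|\rho|\phi\rangle-\epsilon .$$

*Proof.* Put $\gamma=\epsilon/(4\sqrt L)$. Run Algorithm 1 with $b_i=\lceil r_i/\gamma^2\rceil$ for $i<L$ and $b_L=1$, so that $D_i\le D$. In step 3, obtain $\hat\sigma_i$ from Corollary 3.3 with rank bound $D_i$ and $\beta=\delta/L$. Let $W_i$ be spanned by $k_i$ leading eigenvectors of $\hat\sigma_i$. The costs follow as in Theorem 3.6. With probability at least $1-\delta$, (3.2) holds at every step, and we assume this from now on.

*Decomposing the reference state.* Let $j<i$. If $j$ is a descendant of $i$, then $S_j\subseteq S_i$ and $P_i\preceq P_j$. Otherwise the subtrees at $i$ and $j$ are disjoint, and so are $S_i$ and $S_j$. In particular, the projectors $P_1,\dots,P_L$ commute.

Fix $\phi\in\mathcal S_d(G,w)$, and put $\phi_0=\phi$ and $\phi_i=P_i\phi_{i-1}$. Since $Q_i=\prod_{j\in I_i}P_j$, we have $Q_i\phi_{i-1}=\phi_{i-1}$. Define
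$$\zeta_i=\phi_{i-1}-\phi_i=(Q_i-P_i)P_{i-1}\cdots P_1\phi\quad(i<L),\qquad\zeta_L=\phi_{L-1}\in A_L .$$
Then $\phi=\sum_i\zeta_i$, and $\sum_i\|\zeta_i\|^2=1$ by Pythagoras' theorem. We bound each term in the seminorm $\|x\|_\rho=\sqrt{\langle x|\rho|x\rangle}$.

*The terms with $i<L$.* Each factor in the formula for $\zeta_i$ acts inside $S_i$ or outside it, so $\zeta_i$ has Schmidt rank at most $r_i$ across $S_i$. Let $B$ project onto the span of its Schmidt vectors in $\mathcal H_{S_i}$. Then
$$\operatorname{rank}B\le r_i,\qquad B\preceq Q_i-P_i,\qquad|\zeta_i\rangle\langle\zeta_i|\preceq\|\zeta_i\|^2\,B\otimes\mathbf 1 .$$
As $\operatorname{tr}\hat\sigma_i\le1$, every discarded eigenvalue of $\hat\sigma_i$ is at most $1/b_i$. Thus $\operatorname{tr}[B\hat\sigma_i]\le r_i/b_i\le\gamma^2$, and (3.2) gives $\operatorname{tr}[B\rho_{S_i}]=\operatorname{tr}[B\sigma_i]\le4\gamma^2$. Hence $\|\zeta_i\|_\rho\le2\gamma\|\zeta_i\|$.

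*The last term.* The output $\hat\psi$ is a leading eigenvector of $\hat\sigma_L$. For every unit vector $x\in A_L$, two applications of (3.2) give
$$\|x\|_\rho\le\sqrt{\langle x|\hat\sigma_L|x\rangle}+\gamma\le\sqrt{\langle\hat\psi|\hat\sigma_L|\hat\psi\rangle}+\gamma\le\|\hat\psi\|_\rho+2\gamma .$$
Since $\|\zeta_L\|\le1$, it follows that $\|\zeta_L\|_\rho\le\|\hat\psi\|_\rho+2\gamma\|\zeta_L\|$.

By the triangle and Cauchy–Schwarz inequalities,
$$\|\phi\|_\rho\le\|\hat\psi\|_\rho+2\gamma\sum_{i=1}^L\|\zeta_i\|\le\|\hat\psi\|_\rho+2\gamma\sqrt L=\|\hat\psi\|_\rho+\epsilon/2 .$$
Both $\|\phi\|_\rho$ and $\|\hat\psi\|_\rho$ lie in $[0,1]$, so $\|\phi\|_\rho^2-\|\hat\psi\|_\rho^2\le\epsilon$. ∎

**Remark 3.10 (Comparison with the earlier agnostic bound).** [CMS26, Theorem 4.45] assumes a known lower bound $\vartheta\in(0,1]$ on the optimum and uses
$$O\!\left(\frac{L^5\max_ir_i^2}{\vartheta\min\{\epsilon,\vartheta\}^4}\left(d^{\,2a^{\mathrm{agn}}_{\max}}+\log(L/\delta)\right)\right)$$
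copies. There $a^{\mathrm{agn}}_{\max}=\max_i\big(|F_i|+\sum_{j\in I_i}p_j\big)$, with $d^{p_j}\ge\lceil1024L^2r_j/\min\{\epsilon,\vartheta\}^2\rceil$. Hence $D\le d^{\,a^{\mathrm{agn}}_{\max}}$, and Theorem 3.9 implies both the copy bound and the running time of that theorem. As in [CMS26], the output need not lie in the reference class.
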